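# For Universal Multiclass Online Learning, Pairs of Labelings Determine the Regret Rates under Every Feedback Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025a) proved that a concept class with countably many labels is universally online learnable under bandit feedback if and only if it has no infinite Littlestone tree. They asked which other kinds of feedback are equivalent to full supervision in this sense. We answer this question for the 0-1 loss, and we replace their $o(T)$ regret guarantee by exact rates.

Our results cover every concept class and every feedback rule, meaning any function of the prediction and the true label. In the realizable setting we prove a trichotomy: finitely many mistakes, a number of mistakes that can be made to grow arbitrarily slowly, or linearly many. In the agnostic setting we determine all achievable regret rates, with no logarithmic gap. A sublinear rate is achievable exactly when there is no infinite Littlestone tree and any two realizable labelings of an instance sequence can be compared at that rate. In particular, the optimal rate under bandit feedback is $\sqrt T$ for every nontrivial learnable class, as under full supervision. No feedback rule has an optimal rate strictly between $\sqrt T$ and $T^{2/3}$, while a single rule exhibits every exponent from $2/3$ to $1$.

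**Keywords:** Online Learning, Universal Learning, Bandit Feedback, Partial Monitoring, Multiclass Learning

## 1. Introduction

Imagine a help desk that routes each request to one of an open-ended list of departments. One department reports whether the request was its own, another names only the broad area it belongs to, and a third never replies. Under which reporting arrangements can the desk learn as well as if it were always told the correct department?

This is multiclass online learning with partial feedback. We study it in the *universal* framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), where the constants in a guarantee may depend on the data sequence. Hanneke, Shaeiri, and Wang (2025a) treated bandit feedback, which reveals only whether the prediction was correct. If the class has no infinite Littlestone tree, their learners make finitely many mistakes in the realizable setting and have $o(T)$ regret in the agnostic setting. Otherwise, both quantities are linear even under full supervision.

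Their theorems leave two questions. The first is the agnostic rate, for which their proof gives $O(T^{3/4}\log^{3/2}T)$ almost surely. The second, posed in their conclusion, is what happens under other forms of feedback. We settle both.

### 1.1. Related Work and Backgrounds

**Universal Learning.** Hanneke, Moran, and Zhang (2023) characterized realizable universal multiclass online learning under full supervision. Later work on bandit feedback treats i.i.d. data (Hanneke, Shaeiri, and Zhang, 2025) and the non-uniform framework (Hanneke, Shaeiri, and Wang, 2025b). Under full supervision, $\tilde O(\sqrt T)$ regret is known for non-uniform learning (Lu, 2024) and for universal transductive learning (Hanneke and Wang, 2026). We know of no earlier characterization of universal online learnability, or of its rates, under general feedback.

**Bandit Feedback.** Countably many arms or experts were studied by Poland (2005), by Meng, Sarkar, and Dahleh (2021), and by Blanchard, Hanneke, and Jaillet (2022), whose algorithm gives the $T^{3/4}$ bound above. Lattimore (2015) studied regret bounds that depend on the comparator.

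**Partial Monitoring.** The minimax regret of a finite game has exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). For finitely many actions and infinitely many outcomes, Lattimore (2022) characterized the regret exponent and showed that general losses produce every exponent in $[1/2,1]$. Our problem has infinitely many actions, outcomes and comparators, and we determine the rates up to constant factors.

### 1.2. Overview of the Main Results

#### 1.2.1. Multiclass Online Learning under General Feedback

Fix an instance space $\mathcal X$, a countable label space $\mathcal Y$, a class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal C|\ge2$, and a *feedback rule* $\varphi:\mathcal Y\times\mathcal Y\to\Sigma$. In round $t$ the adversary chooses $(X_t,Y_t)$. The learner sees $X_t$, predicts $\hat Y_t$, and observes the signal $\varphi(\hat Y_t,Y_t)$. Full supervision is $\varphi(c,y)=y$, and bandit feedback is $\varphi(c,y)=\mathbb I[c\ne y]$.

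Distinct labels $a,b$ form a *pair of $\mathcal C$* if two concepts take these values at a common instance. The pair is *separated* if $\varphi(c,a)\neq\varphi(c,b)$ for some $c$.

#### 1.2.2. Realizable Setting

General feedback allows mistakes to go unnoticed. The resulting obstruction is a *masking tree* (Definition 7).

**Theorem 1** *Exactly one of the following holds.*

1. *There is no infinite Littlestone tree and no masking tree. Then a deterministic learner makes finitely many mistakes against every realizable adversary.*
2. *There is no infinite Littlestone tree, all pairs of $\mathcal C$ are separated, and there is a masking tree. Then for every nondecreasing unbounded $f:\mathbb N\to\mathbb N$, a deterministic learner makes at most $f(T)+O(1)$ mistakes in $T$ rounds against every realizable adversary. However, every learner makes infinitely many mistakes with positive probability against some realizable adversary.*
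3. *There is an infinite Littlestone tree or an unseparated pair of $\mathcal C$. Then for every learner, some realizable sequence forces at least $T/2$ expected mistakes for infinitely many $T$.*

It follows that bandit feedback is the weakest rule for which the realizable equivalence holds.

**Corollary 2** *The rule $\varphi$ permits finitely many mistakes for all classes without an infinite Littlestone tree, over all instance spaces, if and only if $\varphi(a,b)\ne\varphi(a,a)$ for all $a\ne b$.*

#### 1.2.3. Agnostic Setting

A *twin* is a sequence $\tau=(x_n,a_n,b_n)_{n\ge1}$ such that both $(x_n,a_n)_n$ and $(x_n,b_n)_n$ are realizable. Definition 8 assigns to labels $a,b$ a *comparison cost* $\rho_{ab}(T)$, computed from the signals of a single round. Put
$$\rho_\tau(T)=\sup_n\rho_{a_nb_n}(T).$$
Our main theorem is the following.

**Theorem 3** *For every class $\mathcal C$ and feedback rule $\varphi$:*

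1. *$\mathcal C$ is agnostically learnable if and only if it has no infinite Littlestone tree and $\rho_\tau(T)=o(T)$ for every twin $\tau$.*
2. *Let $R:\mathbb N\to(0,\infty)$ be any function with $\inf_TR(T)/T=0$. Then $\mathcal C$ is learnable at rate $R$ if and only if it has no infinite Littlestone tree and $\rho_\tau=O(R)$ for every twin $\tau$.*

*When the condition in part 2 holds, one learner has expected regret $O(R(T))$ on every fixed sequence, and regret $O(R(T)\log\log T)$ almost surely against every adaptive adversary.*

The functions excluded from part 2 are trivially achievable, so the theorem describes all achievable rates.

We can also list the optimal ones. Call a positive function $R$ *regular* if $R(T)/\sqrt T$ is nondecreasing and $R(T)/T$ is nonincreasing. The term *balanced* below refers to a condition on the cycles of a bipartite graph (Definition 9).

**Theorem 4**

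1. *If $\mathcal C$ has no infinite Littlestone tree and all its pairs are balanced, its optimal rate is $\sqrt T$. Otherwise, every achievable rate is $\Omega(T^{2/3})$.*
2. *Up to constant factors, the functions that occur as optimal rates are exactly $\sqrt T$ and the regular functions that are $\Omega(T^{2/3})$. All of the latter occur under a single feedback rule, for classes with two concepts.*

**Corollary 5** *Over all instance spaces, $\varphi$ and full supervision have the same agnostically learnable classes if and only if $\sup_{a,b}\rho_{ab}(T)=o(T)$. They have the same achievable rates for every class if and only if all distinct $a,b\in\mathcal Y$ are balanced.*

**Corollary 6** *Suppose $\mathcal C$ has no infinite Littlestone tree. Under bandit feedback, one learner has expected regret $O(\sqrt T)$ on every fixed sequence, and regret $O(\sqrt T\log\log T)$ almost surely against every adversary. Even under full supervision, every learner has expected regret at least $\sqrt T/1500$ infinitely often on some fixed sequence.*

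### 1.3. Overview of the Techniques

#### 1.3.1. Realizable Setting

We use the countable family of experts of Hanneke, Shaeiri, and Wang (2025a), which goes back to Ben-David, Pál, and Shalev-Shwartz (2009). Since a wrong expert may never expose itself, the learner must sometimes deviate from it. An ordinal rank, in the spirit of Bousquet et al. (2021), decides when.

#### 1.3.2. Agnostic Setting

The comparison cost is a modulus of continuity, related to the decision-estimation coefficient of Foster, Kakade, Qian, and Rakhlin (2021). It gives a two-point lower bound. By the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019), it also gives an estimator for comparing two labels.

The main difficulty is to combine these estimators. Their biases and variances have no common bound of the right order across the experts, and we cannot lose even a logarithm. Lemma 16 charges each comparison to the expert with the larger index, so the regret against expert $i$ does not depend on the difficulty of later experts. The algorithm borrows multi-scale weights from Bubeck, Devanur, Huang, and Niazadeh (2017), bonuses from Exp3.P (Auer et al., 2002), and paired sampling from dueling bandits (Gajane, Urvoy, and Clérot, 2015).

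Balance is a form of the local observability of Bartók et al. (2014). The graph argument and the path construction in Section 4.3 adapt ideas of Lattimore and Szepesvári (2019) and Lattimore (2022).

### 1.4. Organization

Section 2 gives the definitions and two basic lemmas. Sections 3 and 4 treat the realizable and agnostic settings. Section 5 gives examples and open questions.

## 2. Notations, Definitions, and Preliminaries

**Model Setting.** A labeled sequence is *realizable* if each finite prefix agrees with some concept in $\mathcal C$. This property survives deleting, repeating and reordering terms. An *infinite Littlestone tree* is an infinite complete binary tree with an instance at each node and distinct labels on the two edges leaving it, all of whose branches are realizable.

The learner may randomize. The adversary chooses its move as a function of the earlier predictions; a randomized adversary is handled by conditioning on its seed. Each round then has countably many possible histories, so no measurability assumptions are needed. We take $\Sigma$ to be countable.

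**Regret and Rates.** An agnostic adversary chooses triples $(X_t,Y_t,Y_t^*)$ with $(X_t,Y^*_t)_t$ realizable. The labels $Y_t^*$ are never shown, and
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[Y_t^*\ne Y_t]\big).$$
As in Hanneke, Shaeiri, and Wang (2025a), $\mathcal C$ is *agnostically learnable* if some learner has $\limsup_T\mathbb E\,\mathrm{Reg}_T/T\le0$ against every adversary.

The class is *learnable at rate $R$*, or $R$ is *achievable*, if some learner has $\sup_T\mathbb E\,\mathrm{Reg}_T/R(T)<\infty$ on every fixed sequence of triples. An achievable rate $R$ is *optimal* if $R=O(R')$ for every achievable $R'$. Applied to regret, $O(\cdot)$ and $o(\cdot)$ denote upper bounds only.

**Definition 7 (Masking Tree)** A *record* is a finite sequence $s=(x_i,y_i,c_i)_{i\le m}$ of instances, labels and predictions with $(x_i,y_i)_{i\le m}$ realizable. A *masked continuation* of $s$ is an infinite sequence $(x'_n,a_n,b_n)_{n\geq1}$ such that:

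1. $\varphi(a_n,b_n)=\varphi(a_n,a_n)$ for all $n$, and $b_n\ne a_n$ for infinitely many $n$;
2. $(x_i,y_i)_{i\le m}$ followed by $(x_n',a_n)_n$ is realizable;
3. for some labels $y_i'$ with $\varphi(c_i,y'_i)=\varphi(c_i,y_i)$, the sequence $(x_i,y'_i)_{i\le m}$ followed by $(x_n',b_n)_n$ is realizable.

Its *exits* are the records
$$s,\ (x'_1,a_1,a_1),\dots,(x'_{n-1},a_{n-1},a_{n-1}),\ (x'_n,a_n,c)\qquad(n\ge1,\ c\ne a_n).$$
A *masking tree* is a nonempty set of records, each of which has a masked continuation with all its exits in the set.

**Comparing Two Labels.** Write $\varphi_c=\varphi(c,\cdot)$. Write $1_a$ both for the indicator of $a$ and for the point mass at $a$, and let $g_{ab}=1_a-1_b$. The letters $p,q$ denote finitely supported distributions on $\mathcal Y$, and $p(f)$ is the mean of $f$ under $p$. If $P,Q$ are the laws of $\varphi_c(y)$ under $p,q$, and $\lambda$ is a distribution on $\mathcal Y$, set
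$$D_c(p,q)=\sum_{\sigma}\frac{(P(\sigma)-Q(\sigma))^2}{P(\sigma)+Q(\sigma)}\le2,\qquad D_\lambda=\sum_c\lambda(c)D_c,$$
with $0/0=0$. Call $\lambda$ an *$\varepsilon$-design* for $(a,b)$ if $\lambda\ge(1-\varepsilon)(1_a+1_b)/2$ pointwise.

**Definition 8 (Comparison Cost)** A number $\varepsilon\in(0,1]$ is *$T$-feasible* for $(a,b)$ if there is an $\varepsilon$-design $\lambda$ such that, for all $p,q$,
$$D_\lambda(p,q)\le1/T\quad\Longrightarrow\quad|(p-q)(g_{ab})|\le2\varepsilon .$$
Define $\rho_{ab}(T)=T\cdot\inf\{\varepsilon:\varepsilon\text{ is }T\text{-feasible}\}$.

The feasible values form an interval containing $1$, and $\rho_{aa}=0$.

**Definition 9 (Balanced Pair)** For $a\ne b$, let $G_{ab}$ be the bipartite multigraph on $\{a,b\}\times\Sigma$ with one edge for each label $y$, joining $(a,\varphi_a(y))$ to $(b,\varphi_b(y))$. The pair is *balanced* if $\sum_i(-1)^ig_{ab}(y_i)=0$ for every cycle with consecutive edges $y_1,\dots,y_{2\ell}$. Two parallel edges count as a cycle.

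We use two inequalities repeatedly. Contracting $p,q$ towards their midpoint by a factor $\theta\le1$ multiplies $p-q$ by $\theta$ and each $D_c$ by $\theta^2$. So if $\lambda$ witnesses that $\varepsilon$ is $T$-feasible, then for all $p,q$,
$$|(p-q)(g_{ab})|\le2\varepsilon\max\Big\{1,\sqrt{TD_\lambda(p,q)}\Big\}.\tag{1}$$
Also, by Cauchy–Schwarz,
$$|(p-q)(f\circ\varphi_c)|\le\|f\|_\infty\sqrt{2D_c(p,q)}.\tag{2}$$

**Lemma 10** *For $a\ne b$, the function $\rho_{ab}$ is regular and $\sqrt{T/2}\le\rho_{ab}(T)\le T$. The same holds for every nonzero $\rho_\tau$.*

**Proof** Let $\varepsilon$ be $T$-feasible. It is also feasible at every larger horizon. By (1), $\min\{1,\varepsilon\sqrt{T/T'}\}$ is $T'$-feasible for $T'<T$. These facts give regularity. Taking $p=1_a$ and $q=1_b$ in (1) gives $\varepsilon\ge1/\sqrt{2T}$. All the properties pass to suprema. ∎

**Lemma 11** *If $\mathcal C$ has no infinite Littlestone tree, there are experts $e_1,e_2,\dots$, with $e_j(t)$ a function of $X_1,\dots,X_t$, such that the realizable labelings of any instance sequence are exactly the sequences $(e_j(t))_t$.*

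**Proof** Some deterministic fully supervised learner $\mathcal A$ makes finitely many mistakes on every realizable sequence (Hanneke, Moran, and Zhang, 2023, Theorem 18). We recall why. Call a subclass $V$ bad if it has no such learner. Suppose that for each $x$ at most one class $\{h\in V:h(x)=y\}$ is bad. A learner can then predict that label, if any, until its first mistake, and switch to a learner for the resulting subclass, which is not bad. Hence each bad class has two bad restrictions at some instance. If $\mathcal C$ were bad, iterating would give an infinite Littlestone tree.

Take one expert for each finite word $w$ over $\mathcal Y$. It proposes $w_t$ in rounds $t\le|w|$. Afterwards it proposes the prediction of $\mathcal A$, trained on the expert's own earlier outputs. It outputs the proposal if this keeps its sequence realizable, and otherwise outputs the first label that does. Any realizable labeling is reproduced by taking $w$ to be its prefix through the last mistake of $\mathcal A$. ∎

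## 3. Realizable Setting

Say that expert $j$ *survives* as long as $\varphi(\hat Y_t,e_j(t))$ has equaled the observed signal in every round. The expert that reproduces the true labels always survives.

**Lemma 12** *If there is no infinite Littlestone tree and no masking tree, a deterministic learner makes finitely many mistakes against every realizable adversary. If there is a masking tree, every learner makes infinitely many mistakes with positive probability against some realizable adversary.*

**Proof** Suppose neither tree exists. Let $\mathcal T_0$ be the set of all records. Let $\mathcal T_{\alpha+1}$ consist of the records in $\mathcal T_\alpha$ that have a masked continuation with all exits in $\mathcal T_\alpha$, and take intersections at limit ordinals. This decreasing sequence stabilizes, and its final value is empty because it would otherwise be a masking tree. Thus each record $s$ has a *rank* $\alpha$, defined by $s\in\mathcal T_\alpha\setminus\mathcal T_{\alpha+1}$. Every masked continuation of $s$ has an exit of smaller rank.

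The *leader* in round $t$ is the surviving expert $i$ of least index, and its record is $(X_u,e_i(u),\hat Y_u)_{u<t}$. The learner works in phases. Let $\alpha$ be the rank of the leader's record at the start of the phase. If appending $(X_t,e_i(t),c)$ to the current record gives rank below $\alpha$ for some $c\ne e_i(t)$, the learner *deviates* by predicting such a $c$. Otherwise it predicts $e_i(t)$. A new phase begins after each deviation and each change of leader.

The leader is eventually constant. From then on each deviation lowers $\alpha$, so there is a last phase. If that phase contained infinitely many mistakes, its triples $(X_t,e_i(t),Y_t)$ would form a masked continuation of its initial record, with $y_u'=Y_u$ in condition 3. Some exit would have rank below $\alpha$, and the learner would have deviated. This is a contradiction.

Now suppose a masking tree exists. Keep the records that extend a fixed member, and delete that common prefix. The result is a masking tree containing the empty record. Starting there, the adversary plays the examples $(x_n',a_n)$ of a continuation whose exits lie in the tree. When the learner first predicts some $c\ne a_n$, the adversary moves to that exit and repeats. Every resulting sequence is realizable, and each exit is a mistake.

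Suppose the learner almost surely makes finitely many mistakes against this adversary. Only countably many records are reachable. So for some record $s$, with positive probability the play reaches $s$ and the learner then predicts $a_1,a_2,\dots$ forever. Along these predictions, the realizable sequence in condition 3 produces the same instances and signals. On that sequence the learner therefore makes the same predictions with the same positive probability, and errs infinitely often. ∎

**Proof of Theorem 1** Lemma 12 gives case 1 and the lower bound in case 2.

For the upper bound in case 2, consider in round $t$ the survivors among the first $f(t)$ experts. If two of them disagree, predict a label that separates their outputs, which eliminates at least one. Otherwise predict their common output, or any label if there are no survivors. Once $f(t)$ reaches the index of the correct expert, every mistake eliminates an expert. This gives at most $f(T)+O(1)$ mistakes.

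In case 3, suppose first that there is an infinite Littlestone tree. Build a fixed branch by always choosing an edge whose label the learner predicts with probability at most $1/2$, given the examples chosen so far. This forces at least $T/2$ expected mistakes for *every* $T$.

Suppose instead that $a,b$ is an unseparated pair occurring at $x$. The constant sequences $(x,a)$ and $(x,b)$ induce the same law of predictions. Their expected mistake counts sum to at least $T$, so one of them is at least $T/2$ infinitely often.

The three cases are exhaustive, and their conclusions are mutually incompatible. ∎

**Proof of Corollary 2** If $\varphi(a,b)\ne\varphi(a,a)$ for all $a\ne b$, no masked continuation exists, so Lemma 12 applies.

Otherwise, fix $a\neq b$ with $\varphi(a,b)=\varphi(a,a)$. Consider the functions on $\mathbb N$ that equal $b$ at one point and $a$ elsewhere. This class has no Littlestone tree of depth two. The records with all $y_i=a$ form a masking tree: continue such a record by repeating $(x,a,b)$ for a fresh instance $x$. ∎

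## 4. Agnostic Setting

### 4.1. Lower Bound

**Lemma 13** *Fix a learner, labels $a\ne b$, an instance $x$, a horizon $T$, and the examples in the first $s\le T/2$ rounds. Let $X_t=x$ for $s<t\le T$. There are fixed labels for these rounds on which the expected regret, against one of the constants $a$ and $b$, is at least $\rho_{ab}(T)/300$.*

**Proof** The number $\varepsilon=\rho_{ab}(T)/(2T)\le1/2$ is not $T$-feasible. Given any distribution $\pi$ on $\mathcal Y$, apply this fact to the design $(1-\varepsilon)(1_a+1_b)/2+\varepsilon\pi$. After swapping and contracting, we obtain $p,q$ with
$$(p-q)(g_{ab})=2\varepsilon,\qquad D_a+D_b\le\frac4T,\qquad D_\pi\le\frac1{\varepsilon T}.$$
Let $m=(p+q)/2$, let $m'$ be $m$ with the masses of $a$ and $b$ exchanged, and put
$$\nu^\pm=\frac{m+m'}8+\frac38(1_a+1_b)\pm\frac{p-q}{32}.$$
These are distributions, with $\nu^\pm\ge\frac1{32}(p+q)+\frac38(1_a+1_b)$ and $\nu^\pm(g_{ab})=\pm\varepsilon/16$. Each label outside $\{a,b\}$ has mass at most $1/4$. Since $\mathrm{KL}\le\chi^2$, the KL divergence between the laws of $\varphi_c(y)$ under $\nu^+$ and $\nu^-$ is at most $D_c(p,q)/8$.

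Define two environments, $+$ and $-$, with independent labels $Y_t\sim\nu_t^\pm$ for $s<t\le T$. We choose $\nu_t^\pm$ recursively by the construction above. In round $t$, take $\pi$ to be the law of $\hat Y_t$ in environment $+$, conditioned on $\hat Y_t\notin\{a,b\}$, or any distribution if that event is null. This law depends only on the earlier $\nu^+_u$.

Let $n=T-s$. In these $n$ rounds, let $N$ count predictions outside $\{a,b\}$, and let $N_a$ count predictions of $a$. Let $r^+$ be the expected regret against $a$ in environment $+$, and $r^-$ that against $b$ in environment $-$.

If $\mathbb E^+N\ge\varepsilon T$, then $r^+\ge\varepsilon T/8$. Otherwise, the chain rule bounds the KL divergence between the two laws of the predictions and signals by
$$\frac18\Big(4+\frac{\mathbb E^+N}{\varepsilon T}\Big)\le\frac58 .$$
By Pinsker's inequality, their total variation distance is below $0.56$. Hence
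$$r^++r^-\ge\frac\varepsilon{16}\big(\mathbb E^+[n-N_a]+\mathbb E^-N_a\big)\ge\frac{0.44\,\varepsilon n}{16}.$$
In both cases $\max\{r^+,r^-\}\ge\varepsilon T/150$. Averaging over the labels gives a fixed sequence with this property. ∎

**Lemma 14** *Let $\tau$ be a twin with $\rho_\tau\ne0$, and let $\mathcal N\subseteq\mathbb N$ be infinite. Every learner has $\mathbb E\,\mathrm{Reg}_T\ge\rho_\tau(T)/1000$ for infinitely many $T\in\mathcal N$ on some fixed sequence.*

**Proof** Suppose $s$ rounds have been constructed. By Lemma 10, there is $T\in\mathcal N$ with $\rho_\tau(T)\ge1500s$, and then $T\ge2s$. Choose $n$ with $\rho_{a_nb_n}(T)\ge\rho_\tau(T)/2$. Fill the rounds up to $T$ by applying Lemma 13 to $(x_n,a_n,b_n)$, and repeat.

Using $a_n$ in every stage gives one realizable comparator, and using $b_n$ gives another. At the end of each stage, the expected regret against one of them is at least $\rho_\tau(T)/600-s\ge\rho_\tau(T)/1000$. One of the two comparators has this property infinitely often. ∎

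### 4.2. Upper Bound

A *$(\delta,V)$-comparison* of $(a,b)$ consists of a $\delta$-design $\lambda$ and a function $F:\mathcal Y\times\Sigma\to\mathbb R$ such that, for every $y$ and with $c\sim\lambda$,
$$\big|\mathbb E\,F(c,\varphi(c,y))-g_{ab}(y)\big|\le2\delta,\qquad\mathbb E\,F(c,\varphi(c,y))^2\le V.$$
These conditions persist when $\delta\le1$ or $V$ is increased. Taking $F=0$ always gives a $(1,0)$-comparison.

**Lemma 15** *If $\varepsilon$ is $T$-feasible for $(a,b)$, then $(a,b)$ has an $(\varepsilon,50\varepsilon^2T)$-comparison.*

**Proof** If $a=b$, take $F=0$. Otherwise let $\lambda$ witness feasibility, and write $Kf(y)=\sum_c\lambda(c)f(c,\varphi(c,y))$. For $f:\mathcal Y\times\Sigma\to[-1,1]$, put
$$\Psi(f;p,q)=(p-q)(g_{ab})-2\varepsilon T\big[2(p-q)(Kf)-(p+q)(K(f^2))\big].$$
The maximum of the bracket over $f$ is $D_\lambda(p,q)$, attained at $f(c,\cdot)=(P-Q)/(P+Q)$. By (1) and $\max\{1,\sqrt u\}\le1+u$, we have $\min_f\Psi\le2\varepsilon$ for all $p,q$.

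The set of functions $f$ is convex and compact in the product topology. The function $\Psi$ is convex and continuous in $f$, and affine in $(p,q)$. Under these conditions the minimax theorem of Fan (1953) gives $\min_f\sup_{p,q}\Psi=\sup_{p,q}\min_f\Psi$.

Take a minimizing $f$, and set $F_0=4\varepsilon Tf$ and $\beta=g_{ab}-KF_0$. Evaluating $\Psi$ at point masses gives, for all $y,y'$,
$$\beta(y)-\beta(y')+\frac{K(F_0^2)(y)+K(F_0^2)(y')}{8\varepsilon T}\le2\varepsilon .$$
Thus $K(F_0^2)\le8\varepsilon^2T$ and $|\beta(y)-\beta(a)|\le2\varepsilon$. So $F=F_0+\beta(a)$ has bias at most $2\varepsilon$. By Lemma 10, $|\beta(a)|\le1+\varepsilon\sqrt{8T}\le3\varepsilon\sqrt{2T}$. Therefore $K(F^2)\le(5\varepsilon\sqrt{2T})^2=50\varepsilon^2T$. ∎

We now combine comparisons over a block of $n$ rounds, using experts $1,\dots,n$. Fix $B\ge\max\{2048,\sqrt n\}$ and $V_1,\dots,V_n\in[0,B]$. At the start of each round, the learner is given:

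- the experts' labels $e_j$;
- numbers $\delta_j\in[V_j/B,1]$;
- for each ordered pair $(j,k)$, a $(\delta_m,V_m)$-comparison of $(e_j,e_k)$, where $m=\max\{j,k\}$.

These may depend on the past, and we usually omit the round index. Define
$$M_j=j^2\Big(B+\frac{nV_j}B\Big),\qquad\Phi(S)=\min_{z\in\mathbb R}\Big\{z+\sum_j\frac B{j^2}e^{(S_j-z)/M_j}\Big\}.$$

---

**Pairwise Comparison Algorithm**

Initialize $S=0$. In each round:

1. Let $z$ attain $\Phi(S)$, and set $w_j=\frac B{j^2M_j}e^{(S_j-z)/M_j}$. The first-order condition gives $\sum_jw_j=1$.
2. Set $\bar\delta=\sum_jw_j\delta_j$ and $\gamma_j=\min\big\{1,\frac{\bar\delta+B/n}{j^2w_j}\big\}$.
3. Draw $I,J$ independently from $w$. Draw $\hat Y$ from the design of the comparison of $(e_I,e_J)$, and let $F$ be the observed value of its function.
4. Clip $F$ to the interval with endpoints $\pm\frac12\min\{B,w_IM_I\}$, obtaining $\tilde F$. Set $\hat h_j=\mathbb I[I=j,\ \gamma_j<1]\,\tilde F/w_j$.
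5. Add $u_j=\hat h_j+2\gamma_j-32\delta_j$ to each $S_j$.

---

**Lemma 16** *Against any adaptive adversary, for each $i\le n$ and $x\ge0$, the following holds with probability at least $1-3e^{-x}$. For all $s\le n$, the regret against expert $i$ in the first $s$ rounds is at most*
$$35\sum_{t\le s}\delta_{i,t}+M_i\Big(15+\ln\frac{i^2M_i}B+3x\Big).\tag{3}$$

**Proof** Let $\mathbb E_t$ condition on everything before the draws of round $t$, including $Y_t$. If adapted bounded variables satisfy $\xi_t\le M$ for a constant $M>0$, then with probability at least $1-e^{-x}$, for all $s$,
$$\sum_{t\le s}\xi_t\le\sum_{t\le s}\Big(\mathbb E_t\xi_t+\frac{\mathbb E_t\xi_t^2}M\Big)+Mx.\tag{4}$$
This standard bound follows from $e^u\le1+u+u^2$ for $u\le1$ and the maximal inequality for nonnegative supermartingales. We apply it three times.

A bar denotes an average under $w$. Let $G_j=\mathbb I[e_j=Y_t]$ and $h_j=G_j-\bar G$. Note that $\bar\gamma\le2(\bar\delta+B/n)$.

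*The estimates.* Since $\delta_{\max\{j,k\}}\le\delta_j+\delta_k$ and $V_{\max\{j,k\}}\le V_j+B\delta_k$,
$$\big|\mathbb E_t[F\mid I=j]-h_j\big|\le2(\delta_j+\bar\delta),\qquad\mathbb E_t[F^2\mid I=j]\le V_j+B\bar\delta\le B(\delta_j+\bar\delta).$$
If $\gamma_j<1$, then also $V_j+B\bar\delta\le(B+nV_j/B)(\bar\delta+B/n)=w_jM_j\gamma_j$. Clipping changes $F$ by at most $F^2/(2B)+F^2/(2w_IM_I)$. It follows that
$$|\mathbb E_t\hat h_j-h_j|\le3(\delta_j+\bar\delta)+\gamma_j,\qquad\mathbb E_t\hat h_j^2\le M_j\gamma_j,\qquad|\hat h_j|\le M_j/2.\tag{5}$$
If $\gamma_j=1$, then (5) holds because $\hat h_j=0$ and $|h_j|\le1$.

*The comparator.* Apply (4) to $-\hat h_i$ with $M=M_i$. The bonus $2\gamma_i$ cancels both terms involving $\gamma_i$ that come from (5). So after $s$ rounds,
$$S_i\ge\sum_{t\le s}(h_i-35\delta_i-3\bar\delta)-M_ix.\tag{6}$$

*The potential.* We have $u_j\le M_j$ and $u_j^2\le2\hat h_j^2+8\gamma_j+2048\delta_j$. Keeping the same $z$ in the definition of $\Phi$, and using $M_j\ge2048$, gives
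$$\Phi(S+u)-\Phi(S)\le\sum_jw_j\Big(u_j+\frac{u_j^2}{M_j}\Big)\le\xi+3\bar\gamma-31\bar\delta,\qquad\text{where }\ \xi=\sum_jw_j\Big(\hat h_j+\frac{2\hat h_j^2}{M_j}\Big).$$
Only the term $j=I$ of $\xi$ can be nonzero. Hence $|\xi|\le2|\tilde F|\le\min\{B,2|F|\}$ and $\mathbb E_t\xi^2\le8B\bar\delta$. By (5) and $\bar h=0$, we have $\mathbb E_t\xi\le6\bar\delta+3\bar\gamma$. Apply (4) with $M=B$, and use $\Phi(0)\le2B$:
$$\Phi(S)\le2B+\sum_{t\le s}(6\bar\gamma-17\bar\delta)+Bx\le14B-5\sum_{t\le s}\bar\delta+Bx.\tag{7}$$
At the minimizer for $S$ we have $w_i\le1$ and $z\le\Phi(S)$. Therefore
$$S_i\le\Phi(S)+M_i\ln(i^2M_i/B).\tag{8}$$

*The learner.* Let $W=\mathbb I[\hat Y_t=Y_t]$. The definition of a design gives $\mathbb E_tW\ge\bar G-2\bar\delta$. Apply (4) to $-W$ with $M=B$, and use $n/B\le B$:
$$\sum_{t\le s}(\bar G-W)\le2\sum_{t\le s}\bar\delta+B+Bx.\tag{9}$$

The regret equals $\sum_{t\le s}(h_i+\bar G-W)$. When (6)–(9) are combined, the terms in $\bar\delta$ cancel. Since $B\le M_i$, we obtain (3). ∎

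**Proof of Theorem 3** *Necessity.* An infinite Littlestone tree forces expected regret at least $T/2$ for every $T$, as in the proof of Theorem 1. If $\rho_\tau(T)/T\not\to0$, then this ratio is bounded away from zero by regularity, and Lemma 14 rules out learnability. If $\rho_\tau\ne O(R)$, apply Lemma 14 to a set $\mathcal N$ along which $\rho_\tau/R\to\infty$.

*The blocks.* For sufficiency, take the experts of Lemma 11. Along every play, $(X_t,e_k(t),e_l(t))_t$ is a twin for all $k,l$, and some expert $i$ has $e_i(t)=Y^*_t$ for all $t$.

For $n=1,2,4,\dots$, run the algorithm afresh in rounds $n,\dots,2n-1$, with parameters given below. Whenever $\delta_j=1$, use $F=0$ for the pairs whose larger index is $j$.

For $j\le n$, let $\zeta_{n,j}$ be the least $x\ge0$ for which (3) holds for expert $j$ throughout block $n$. Lemma 16, applied conditionally on the past, gives $\mathbb P(\zeta_{n,j}>x)\le3e^{-x}$. Hence $\mathbb E\zeta_{n,j}\le3$. By the Borel–Cantelli lemma, almost surely
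$$\zeta_{n,j}=O(\log\log n)\quad\text{for every }j.\tag{10}$$
In particular (10) holds for the index $i$, even when $i$ depends on the play.

*Sufficiency in part 1.* In block $n$, put $n'=\lceil\sqrt n\rceil$, $B=2048n^{3/4}$, $V_j=50n'$, and
$$\delta_{j,t}=\min\Big\{1,\ \frac{V_j}B+\max_{k,l\le j}\frac{\rho_{e_k(t)e_l(t)}(n')}{n'}\Big\}.$$
This value is $n'$-feasible for all pairs among the first $j$ experts, so Lemma 15 supplies the comparisons.

The first $i$ experts form finitely many twins. By hypothesis, the maximum of $\delta_{i,t}$ over block $n$ therefore tends to zero. Also $M_i=O(n^{3/4})$. By (3) and (10), almost surely the regret in every initial part of block $n$ is $o(n)$. Thus $\limsup_T\mathrm{Reg}_T/T\le0$ almost surely. Since $\mathrm{Reg}_T/T\le1$, Fatou's lemma gives the same in expectation.

*Sufficiency in part 2.* Take the supremum of all regular functions bounded above by $R$. A positive multiple of each nonzero $\rho_\tau$ is such a function, and a nonzero $\rho_\tau$ exists because $|\mathcal C|\ge2$. Rescale the supremum to obtain $\tilde R$ with $\tilde R(1)=2048$. Then $\tilde R$ is regular, and
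$$\tilde R=O(R),\qquad\tilde R(n)\ge2048\sqrt n,\qquad\rho_\tau=O(\tilde R)\ \text{ for every twin }\tau.$$
Consequently, along every play and for every $j$, the quantity
$$\kappa_j(t)=\max_{k,l\le j}\ \sup_T\frac{\rho_{e_k(t)e_l(t)}(T)}{\tilde R(T)}$$
is bounded in $t$.

In block $n$, let $K_j$ be the least positive integer exceeding $\kappa_j(t)$ for all $t<n$. Put
$$B=\tilde R(n),\qquad V_j=\min\Big\{B,\frac{50K_j^2B^2}n\Big\},\qquad\delta_{j,t}=\begin{cases}V_j/B&\text{if }\kappa_j(t)<K_j,\\1&\text{otherwise.}\end{cases}$$
If $\delta_{j,t}<1$, then $\varepsilon=K_jB/n\le\delta_{j,t}$ is $n$-feasible for all pairs among the first $j$ experts, and $50\varepsilon^2n=V_j$. So Lemma 15 again supplies the comparisons.

From some block $n_0\ge i$ onwards, $K_i$ equals a constant $K$ and $\kappa_i(t)<K$ in every round. In these blocks, $\delta_{i,t}\le50K^2B/n$ and $M_i\le i^2(1+50K^2)B$. By (3), and because $\tilde R(n)\le\tilde R(T)\sqrt{n/T}$ for $n\le T$,
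$$\mathrm{Reg}_T\le n_0+A\,\tilde R(T)\sum_{n_0\le n\le T}\sqrt{n/T}\,(1+\zeta_{n,i}).$$
Here $n$ runs over powers of two, $A$ depends only on $i$ and $K$, and $\sum_n\sqrt{n/T}<4$.

On a fixed sequence, $i$, $K$ and $n_0$ are deterministic, so $\mathbb E\,\mathrm{Reg}_T=O(\tilde R(T))$. Against an adaptive adversary they are finite along every play, and (10) gives the almost sure bound. ∎

### 4.3. The Possible Optimal Rates

**Lemma 17** *If $(a,b)$ is balanced, then $\rho_{ab}(T)\le3\sqrt T$. Otherwise $\rho_{ab}(T)=\Omega(T^{2/3})$.*

**Proof** Suppose the pair is balanced. Root each component of $G_{ab}$. Let $\psi(v)$ be the signed sum of $g_{ab}$ along a simple path from the root to $v$, where an edge counts positively when it is traversed towards the side of $a$. Balance makes $\psi$ well defined, and
$$g_{ab}(y)=\psi(a,\varphi_a(y))-\psi(b,\varphi_b(y)).$$
Only two edges have $g_{ab}\neq0$, so $|\psi|\le2$. Take $\lambda=(1_a+1_b)/2$. If $D_\lambda\le1/T$, then (2) gives $|(p-q)(g_{ab})|\le4\sqrt{D_a+D_b}\le6/\sqrt T$.

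Now suppose a cycle of length $2\ell$ violates balance. Let $p$ and $q$ be uniform on its odd and even edges. Then $D_a=D_b=0$ and $|(p-q)(g_{ab})|\ge1/\ell$. Every $\varepsilon$-design has $D_\lambda(p,q)\le2\varepsilon$. By (1), a feasible $\varepsilon$ satisfies $1/\ell\le2\varepsilon\max\{1,\sqrt{2\varepsilon T}\}$. Hence $\varepsilon\ge T^{-1/3}/(2\ell)$. ∎

**Lemma 18** *There is one feedback rule on a countable label space such that, for all $k,\ell\in\mathbb N$, some labels $a,b$ satisfy*
$$\tfrac18\min\{k\sqrt T,\ T/\ell\}\le\rho_{ab}(T)\le6\big(T^{2/3}+\min\{k\sqrt T,\ T/\ell\}\big)\qquad\text{for all }T.$$

**Proof** Take one label $\star$ and, for each $(k,\ell)$, a separate group of labels $a,b,z_1,\dots,z_{2k\ell}$. Within a group, let $Z=\{z_i:2\ell\text{ divides }i\}$, and define:

- $\varphi(a,z_i)$ and $\varphi(b,z_i)$ are the even and the odd member of $\{i-1,i\}$, respectively;
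- $\varphi(\star,y)=(k,\ell,+)$ for $y\in\{a\}\cup Z$, and $\varphi(\star,b)=(k,\ell,-)$.

All remaining values of $\varphi$ equal a blank symbol $\bot$.

*Upper bound.* We have $g_{ab}=f\circ\varphi_\star-1_Z$, where $f(k,\ell,\pm)=\pm1$ and $f=0$ elsewhere. If $\psi(\bot)=0$, the function $\psi\circ\varphi_a-\psi\circ\varphi_b$ equals $(-1)^i(\psi(i)-\psi(i-1))$ at $z_i$ and vanishes at all other labels. It can therefore approximate $1_Z$ within error $\eta$, with $|\psi|\le H$, in two ways:

- $\psi(i)=\lfloor i/(2\ell)\rfloor$ gives $(H,\eta)=(k,0)$;
- $\psi(i)=\lfloor i/(2\ell)\rfloor-i/(2\ell)$ gives $(H,\eta)=(1,1/(2\ell))$.

In either case put $\varepsilon=\eta+2H/\sqrt T+T^{-1/3}$. If $\varepsilon\le1/2$, use $\lambda=(1-\varepsilon)(1_a+1_b)/2+\varepsilon1_\star$. By (2), $D_\lambda\le1/T$ implies
$$|(p-q)(g_{ab})|\le2\eta+4H/\sqrt T+\sqrt{2/(\varepsilon T)}\le2\varepsilon .$$
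So $\rho_{ab}(T)\le2\varepsilon T$, and this bound is trivial if $\varepsilon>1/2$. The better of the two choices gives the claim.

*Lower bound.* Let $L=k(\ell+1)$, let $\mu$ be uniform on $\{z_1,z_{2k\ell}\}$, and put
$$p=\frac\mu2+\frac1{2L}\Big(k1_a+\sum_{i\text{ odd}}1_{z_i}\Big),\qquad q=\frac\mu2+\frac1{2L}\Big(k1_\star+\sum_{i\text{ even}}1_{z_i}\Big).$$
Every prediction other than $a$ has the same signal law under $p$ and $q$. For the prediction $a$, the laws differ only at the signals $0$ and $2k\ell$. At each of these, $|P-Q|=1/(2L)$ and $P+Q\ge1/2$. Thus $D_\lambda(p,q)\le1/L^2$ for every $\lambda$.

Since $(p-q)(g_{ab})=k/(2L)$, inequality (1) shows that every feasible $\varepsilon$ is at least $\frac14\min\{1/(\ell+1),\,k/\sqrt T\}$. ∎

**Proof of Theorem 4** Repeating a pair of $\mathcal C$ at one instance gives a twin. Part 1 therefore follows from Theorem 3 and Lemmas 10 and 17.

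For part 2, let $R$ be optimal. If $\inf_TR(T)/T>0$, then $R=\Theta(T)$. Otherwise, the proof of Theorem 3 gives an achievable regular rate $\tilde R=O(R)$, so $R=\Theta(\tilde R)$. By part 1, either $R=\Theta(\sqrt T)$ or $R=\Omega(T^{2/3})$. The rate $\sqrt T$ occurs under full supervision, where $G_{ab}$ has no cycles.

Conversely, let $R=\Omega(T^{2/3})$ be regular. Normalize $R(1)=1$, so that $\sqrt T\le R(T)\le T$. Put $k_n=\lceil R(n)/\sqrt n\rceil$ and $\ell_n=\lceil n/R(n)\rceil$, and let $a_n,b_n$ be the corresponding labels of Lemma 18. Let $\mathcal C$ consist of the two functions $n\mapsto a_n$ and $n\mapsto b_n$ on $\mathbb N$.

Regularity gives $k_n\sqrt T\le2R(T)$ for $T\ge n$, and $T/\ell_n\le R(T)$ for $T\le n$. So every twin has $\rho_\tau=O(R)$, and $R$ is achievable. For the twin $(n,a_n,b_n)_n$, the term $n=T$ gives $\rho_\tau(T)\ge R(T)/16$. By Lemma 14, $R$ is optimal. ∎

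**Proof of Corollaries 5 and 6** Under full supervision or bandit feedback, the vertices $(a,\varphi(a,a))$ and $(b,\varphi(b,b))$ of $G_{ab}$ have degree one. The edges $a$ and $b$ thus lie on no cycle, and all pairs are balanced. Corollary 6 now follows from Theorem 3 and Lemmas 10, 14 and 17.

Both conditions in Corollary 5 are sufficient by Theorem 3 and Lemmas 10 and 17. For the necessity of the first, take the two coordinate projections on $\mathcal X=\mathcal Y^2$. This class has a twin that lists all pairs of labels. For the necessity of the second, apply Theorem 4 to the two constant functions given by an unbalanced pair. ∎

## 5. Conclusion, Discussion, and Future Directions

Equivalence with full supervision can refer to finite mistakes, to agnostic rates, or to agnostic learnability. Corollaries 2 and 5 characterize all three. The first two examples below show that they differ, and the third covers a further family of rules raised by Hanneke, Shaeiri, and Wang (2025a).

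- **Apple tasting.** Here $\mathcal Y=\{0,1\}$, and only the prediction $1$ reveals the label. The graph $G_{01}$ has no cycle, so all agnostic rates match full supervision. The finite-mistake equivalence fails by Corollary 2.
- **Threshold feedback.** Let $\mathcal Y=\mathbb N$ and $\varphi(c,y)=\mathbb I[y\ge c]$, the signal of dynamic pricing. For $a<b$, the edges $b$ and $b+1$ are parallel, so no pair is balanced. Since $1_a=\varphi_a-\varphi_{a+1}$, splitting mass $\varepsilon=4T^{-1/3}$ between $a+1$ and $b+1$ and applying (2) gives $\sup_{a,b}\rho_{ab}(T)=O(T^{2/3})$. The agnostically learnable classes are unchanged, but each has optimal rate $T^{2/3}$.
- **Feedback graphs.** Let the prediction $c$ reveal $y$ if $y\in N(c)$, and return a blank otherwise. All cycles of $G_{ab}$ use labels outside $N(a)\cup N(b)$, and these edges are parallel. So $(a,b)$ is balanced exactly when $N(a)\cup N(b)$ contains both $a$ and $b$ or omits at most one label.

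Our results concern the 0-1 loss, and we make no claim of computational efficiency. Two questions remain. Does the reduction to twins extend to general bounded losses, such as the revenue loss of dynamic pricing? What is the exact almost sure rate against adaptive adversaries, where our bound has an additional factor $\log\log T$?
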